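# Horizon-Independent Decomposition Mechanisms for Decentralized MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A communication-based decomposition mechanism lets a team of agents act separately and synchronize from time to time. This paper determines how many synchronizations are needed to come within ε of the value attained with free communication. We consider decentralized MDPs with independent transitions, local action costs and an arbitrary joint terminal reward. When the agents can wait cheaply, the number needed is bounded independently of the horizon and of the transition probabilities. A polynomial-time algorithm attains the bound. It fixes all communication times in advance and assigns each agent a single-agent MDP between them. For two agents with $n$ local states it uses $(n/\varepsilon)^{O(n)}$ synchronizations. We prove a matching lower bound of $(1/\varepsilon)^{\Omega(n)}$ for small ε against all protocols. Without cheap waiting, problems with a constant number of states can require communication at a constant fraction of all time steps. The same property decides whether general options can keep a constant advantage over scheduled, locally goal-oriented behavior as communication becomes cheap.

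## 1. Introduction

Decentralized Markov decision processes describe teams whose members share an objective but see different parts of the state. Solving them optimally is NEXP-complete (Bernstein et al., 2002), and it remains NP-complete when transitions and observations are independent (Becker et al., 2004; Goldman & Zilberstein, 2004). With free communication, the team solves an ordinary MDP. In the case between these extremes, messages are available at a price (Xuan et al., 2001).

Goldman and Zilberstein (2008) proposed decomposition mechanisms for this case. The agents exchange their states, adopt local behaviors, and work separately until the next exchange. Their experiments compare such mechanisms with an *Ideal* team that communicates for free, and in several settings a few exchanges recover most of its value. Their optimality results, however, hold within a chosen class of behaviors and do not bound the distance to the Ideal value. They also leave open when general options are worth more than local goals.

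Later work refined the myopic estimate of the value of a message (Becker et al., 2009) and characterized optimal communication through an auxiliary POMDP (Sudhakara et al., 2021). Karabag et al. (2022) bound the effect of lost communication by the total correlation of a given joint policy, a quantity that can grow with the horizon. Jarne Ornia and Mazo (2022) give triggering rules with a guaranteed discounted value and measure the savings in messages empirically. Kim et al. (2026) prune a synchronization schedule by repeatedly re-solving the problem. To our knowledge, no earlier result bounds the communication needed for near-Ideal value by the number of states and the accuracy alone.

This paper gives such a bound for goal-oriented problems and identifies the property on which it depends. Waiting is *cheap* if every agent can stay where it is, and doing so for the whole horizon costs at most the range of the terminal reward. For two agents with $n$ local states and horizon $T$, the worst-case number of synchronizations is as follows.

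| Waiting | Accuracy | Synchronizations | Theorems |
|---|---|---|---|
| cheap | any ε | at most $(n/\varepsilon)^{O(n)}$, for every $T$ | 1 |
| cheap | $\varepsilon\le 2^{-n}$, $n$ large | $(1/\varepsilon)^{\Theta(n)}$ | 1, 2 |
| free | $\varepsilon=1/8$ | $2^{n^{\Theta(1)}}$ | 1, 3 |
| expensive or impossible | constant | $\Theta(T)$, already for constant $n$ | 4 |

The upper bound holds for any fixed number of agents. It rests on a structural fact: time can be cut into boundedly many epochs, each of which is either a single step or an interval on which separately planned behaviors are almost as good as centralized control.

Section 2 defines the model. Section 3 presents the mechanism, proves its guarantee and applies it to Meeting under Uncertainty. Section 4 derives the three lower bounds from one scenario. Section 5 compares general options with local goals, and Section 6 discusses the results.

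## 2. The Goal-oriented Dec-MDP-Com Model

**Definition 1 (Goal-oriented Dec-MDP-Com).** A problem with $m\ge2$ agents and horizon $T$ consists of the following.

- Finite local state sets $S_i$ of sizes $n_i\ge2$, and a commonly known initial state $s^0\in S=\prod_iS_i$.
- A finite nonempty set of actions for each agent, local state and time.
- Transition probabilities $P_{i,t}(x'\mid x,\alpha)$. Given the states and actions, the agents move independently.
- Local action costs $\kappa_{i,t}(x,\alpha)\ge0$.
- A joint reward $R:S\to[0,1]$, received at time $T$.

We write $N=|S|$, $n=\max_i n_i$ and $M=\sum_i(n_i-1)$. The local state of agent $i$ at time $t$ is $X_{i,t}$, and the global state is $X_t$.

**Definition 2 (Protocol).** At each time $t<T$, every agent observes its local state and may call for a *synchronization*. If some agent calls, all agents learn $X_t$. The agents then choose their actions. A *protocol* π specifies these decisions as functions of everything the agent has seen, including silence, and of private or shared random bits.

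The value $v(\pi)$ is the expected reward minus the expected action costs, and $K(\pi)$ is the expected number of synchronizations. If a synchronization costs $c$, the *net value* is $v(\pi)-cK(\pi)$. Synchronization is the joint exchange of Goldman and Zilberstein (2008). As in their underlying Dec-POMDP-Com, it takes no time step.

The Ideal value is given by $V_T=R$ and

$$V_t(s)=\max_{\alpha}\Big\{\sum_{s'}V_{t+1}(s')\prod_iP_{i,t}(s_i'\mid s_i,\alpha_i)-\sum_i\kappa_{i,t}(s_i,\alpha_i)\Big\}.$$

Every protocol has $v(\pi)\le V_0(s^0)$. We call π *ε-ideal* if $v(\pi)\ge V_0(s^0)-\varepsilon$.

**Definition 3 (Cheap Waiting).** Suppose each agent always has an action *wait* that leaves its state unchanged. Put $w_{i,t}=\max_x\kappa_{i,t}(x,\mathit{wait})$ and $w_t=\sum_iw_{i,t}$. Waiting is *cheap* if $\sum_tw_t\le1$, and *free* if every $w_t$ is zero.

The other costs are unrestricted. A total waiting cost $B>1$ is covered by dividing the reward, the costs and ε by $B$. A charge common to all actions can be subtracted, so waiting is free when staying and moving cost the same.

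## 3. A Timetable Mechanism with Local Goal-oriented Behavior

In this section waiting is cheap. Fix $\varepsilon\in(0,1]$ and put

$$\beta=\frac{\varepsilon}{72mN},\qquad \theta=\frac{\beta^3}{2m},\qquad \delta_r=\Big(\frac{\theta^2}{n}\Big)^r\quad(r=0,1,\dots).$$

The mechanism measures both time and distance by their effect on the Ideal value.

**Definition 4 (Clock and Distance).** For $a\le b$ and $x,x'\in S_i$, let

$$\omega(a,b)=\sum_{a\le t<b}\big(\|V_t-V_{t+1}\|_\infty+w_t\big),\qquad d_{i,t}(x,x')=\max_{z\in S_{-i}}|V_t(x,z)-V_t(x',z)|,$$

where $S_{-i}=\prod_{j\ne i}S_j$. A scale δ is *separating* at time $b$ if no distance $d_{i,b}(x,x')$ lies in the interval $(\theta\delta,\delta/\theta)$.

Since the team can wait, $-1\le V_t\le1$ and $V_t\ge V_{t+1}-w_t$. Hence, for every $s$,

$$\sum_t|V_t(s)-V_{t+1}(s)|\le\sum_t\big(V_t(s)-V_{t+1}(s)+2w_t\big)\le3.\tag{1}$$

In particular, $\omega(0,T)\le 3N+1\le4N$.

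**Lemma 1.** *At every time $b$, one of $\delta_0,\dots,\delta_M$ is separating.*

*Proof.* Fix $i$. Let $G_r$ be the graph on $S_i$ that joins states at distance less than $\delta_r/\theta$. Then $G_{r+1}\subseteq G_r$. Suppose $\theta\delta_r<d_{i,b}(x,x')<\delta_r/\theta$. The two states are adjacent in $G_r$. They are not connected in $G_{r+1}$, since the triangle inequality would give $d_{i,b}(x,x')<n\delta_{r+1}/\theta=\theta\delta_r$. So $G_{r+1}$ has more components than $G_r$. This happens for at most $n_i-1$ values of $r$, and the agents together exclude at most $M$ values. □

Suppose the agents synchronize in state σ at time $a$ and will next synchronize at time $b$. Define

$$f_i(x)=V_b(x,\sigma_{-i})-V_b(\sigma),\qquad \rho_i(x)=d_{i,b}(\sigma_i,x).$$

**Definition 5 (Local Goal).** The *local goal* of agent $i$ is the terminal reward $f_i+\beta\rho_i$. Its *local MDP* runs from $\sigma_i$ over $[a,b]$ with its own transitions and costs and this terminal reward. Let $\pi_i$ be an optimal deterministic policy, $g_i$ its value, and $y_i=\mathbb E_{\pi_i}\rho_i(X_{i,b})$ its expected displacement.

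The term $f_i$ values the agent's progress as if its teammates stood still, in the spirit of the difference utilities of Wolpert and Tumer (2001). The term $\beta\rho_i$ is a small bonus for movement. It will pay for the gains that coordinated movement could produce. The complete algorithm appears in Figure 1.

> 1. **Ideal solution.** Compute $V_0,\dots,V_T$ by dynamic programming.
> 2. **Timetable.** Set $b=T$. While $b>0$:
>    - Choose a scale $\delta\in\{\delta_0,\dots,\delta_M\}$ that is separating at $b$.
>    - Let $a$ be the earliest time with $\omega(a,b)\le\delta$. If $a<b$, declare $[a,b]$ a *long epoch* of scale δ.
>    - If $a=0$, stop. Otherwise declare $[a-1,a]$ a *short epoch* and set $b=a-1$.
> 3. **Options.** The agents synchronize at the start of each epoch. Let σ be the state revealed.
>    - In a short epoch, they take an optimal Ideal joint action at σ.
>    - In a long epoch in which some $y_j\ge\delta/\beta$, the first such agent follows $\pi_j$ and the others wait.
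>    - In any other long epoch, every agent $i$ follows $\pi_i$.

*Figure 1: The timetable mechanism.*

### 3.1 The Loss in a Single Epoch

Fix a long epoch $[a,b]$ of scale δ and a starting state σ. Call $x\in S_i$ *near* if $\rho_i(x)\le\theta\delta$ and *far* if $\rho_i(x)\ge\delta/\theta$. Every local state is one or the other. A global state is near if all its components are. Put

$$\bar\rho_i(x)=\rho_i(x)\,\mathbf 1[x\text{ far}],\qquad I(s)=\sum_i\sum_{j\ne i}\bar\rho_i(s_i)\,\mathbf 1[s_j\text{ far}].$$

Thus $I(s)=0$ unless at least two agents are far.

**Lemma 2.** *For every $s\in S$,*

$$\Big|V_b(s)-V_b(\sigma)-\sum_if_i(s_i)\Big|\le2m\theta\delta+2I(s).$$

*Proof.* Choose $j$ with $s_j$ far, or any $j$ if there is none. Changing one coordinate at a time gives $|V_b(s)-V_b(s_j,\sigma_{-j})|\le\sum_{i\ne j}\rho_i(s_i)$. Also $|f_i|\le\rho_i$. The left side is therefore at most $2\sum_{i\ne j}\rho_i(s_i)$. Now use $\rho_i\le\bar\rho_i+\theta\delta$ and $\sum_{i\ne j}\bar\rho_i(s_i)\le I(s)$. □

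The next lemma is the main step. However many time steps the epoch contains, a centralized controller gains little more than the sum of the local values.

**Lemma 3.** $V_a(\sigma)\le V_b(\sigma)+\sum_ig_i+2m\theta\delta$.

*Proof.* Let $U_{i,t}$ be the optimal value function of the local MDP of agent $i$, and put

$$U_t(s)=V_b(\sigma)+\sum_iU_{i,t}(s_i)+2m\theta\delta,\qquad e_t=V_t-U_t.$$

For every joint action, $U_t(s)$ is at least the expectation of $U_{t+1}$ minus the cost of the action. We prove that for $a\le t\le b$ and all $s$,

$$e_t(s)\le2I(s)-\frac\beta2\sum_i\bar\rho_i(s_i).\tag{2}$$

The lemma is the case $t=a$, $s=\sigma$.

Each agent can wait until $b$ in its local MDP. Together with Lemma 2, this gives

$$e_t(s)\le\omega(t,b)+2I(s)-\beta\sum_i\bar\rho_i(s_i).\tag{3}$$

This proves (2) at $t=b$. It also proves (2) whenever $s$ is not near, because then $\omega(t,b)\le\delta\le\theta\sum_i\bar\rho_i(s_i)$ and $\theta\le\beta/2$.

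It remains to show $e_t(s)\le0$ for near $s$ and $t<b$, assuming (2) at $t+1$. Take an optimal Ideal joint action at $(t,s)$. Let $\kappa_i$ be its costs, $s'$ the random next state, and $p_j=\Pr(s'_j\text{ far})$.

*Case 1: every $p_j\le\beta/(4m)$.* Independence of the transitions gives $\mathbb EI(s')\le\frac\beta4\sum_i\mathbb E\bar\rho_i(s'_i)$. Hence $e_t(s)\le\mathbb Ee_{t+1}(s')\le0$ by (2).

*Case 2: some $p_j>\beta/(4m)$.* Let $s''=(s'_j,s_{-j})$ be the state reached when only agent $j$ acts. From $s''$ at time $t$, the team could let $j$ wait while the others take their original actions. By independence,

$$\mathbb EV_t(s'')\ge\mathbb EV_{t+1}(s')-\sum_{i\ne j}\kappa_i-w_{j,t}=V_t(s)+\kappa_j-w_{j,t}.$$

Therefore

$$V_t(s)\le\mathbb EV_{t+1}(s'')-\kappa_j+w_{j,t}+\|V_t-V_{t+1}\|_\infty.$$

Letting $j$ act at $s$ while the others wait gives

$$U_t(s)\ge\mathbb EU_{t+1}(s'')-\kappa_j-\sum_{i\ne j}w_{i,t}.$$

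Subtracting, we get $e_t(s)\le\delta+\mathbb Ee_{t+1}(s'')$. Only component $j$ of $s''$ can be far, so $I(s'')=0$. By (2),

$$e_t(s)\le\delta-\frac\beta2\cdot\frac\beta{4m}\cdot\frac\delta\theta=\delta-\frac\delta{4\beta}\le0.\qquad\square$$

**Lemma 4.** *Let $C_{ab}$ be the total action cost of the mechanism in the epoch. Then*

$$V_a(\sigma)-\mathbb E\big[V_b(X_b)-C_{ab}\big]\le2\beta\sum_i\mathbb E\rho_i(X_{i,b})+2m\beta\delta.$$

*Proof.* Suppose only agent $j$ moves. It could have waited, so $g_j\ge-\sum_{a\le t<b}w_{j,t}$. Hence

$$\mathbb E[V_b(X_b)-C_{ab}]\ge V_b(\sigma)-\sum_{a\le t<b}w_t-\beta y_j\ge V_a(\sigma)-\delta-\beta y_j\ge V_a(\sigma)-2\beta y_j.$$

Suppose instead that all agents move. Then every $y_i<\delta/\beta$, and Markov's inequality gives $\Pr(X_{j,b}\text{ far})\le\theta/\beta$. The final local states are independent, so $\mathbb EI(X_b)\le m^2\theta\delta/\beta^2=m\beta\delta/2$. By Lemmas 2 and 3,

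$$\begin{aligned}\mathbb E[V_b(X_b)-C_{ab}]&\ge V_b(\sigma)+\sum_i(g_i-\beta y_i)-2m\theta\delta-m\beta\delta\\&\ge V_a(\sigma)-\beta\sum_iy_i-4m\theta\delta-m\beta\delta.\end{aligned}$$

The claim follows because $4\theta\le\beta$. □

### 3.2 Near-Optimality of the Algorithm and Its Complexity

Lemma 4 charges the loss to the distance traveled. That distance is bounded independently of the horizon. The proof is a discrete form of Tanaka's local-time argument. Related facts about martingales with boundedly many values underlie the decomposition-separation theorem (Sonin, 2008).

**Lemma 5.** *Let $0=t_0<\dots<t_h=T$, and consider any protocol with expected total action cost $C$. Then*

$$\mathbb E\sum_{k<h}\sum_i d_{i,t_{k+1}}(X_{i,t_k},X_{i,t_{k+1}})\le N(2C+7m).$$

*Proof.* Fix $i$, $x\in S_i$ and $z\in S_{-i}$. Let $C_i$ be the expected cost of agent $i$. Write $\mathbb E_k$ for expectation given the full history up to $t_k$, and put $Y_k=V_{t_k}(X_{i,t_k},z)$.

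An Ideal team could keep the other agents waiting at $z$. The Bellman inequality thus shows that the drift $\xi_k=\mathbb E_kY_{k+1}-Y_k$ is at most the conditional expected cost of agent $i$ in the interval plus $\sum_{t_k\le t<t_{k+1}}w_t$. Hence $\mathbb E\sum_k\xi_k^+\le C_i+1$. Also $\mathbb E\sum_k\xi_k=\mathbb EY_h-Y_0\ge-1$. It follows that $\mathbb E\sum_k|\xi_k|\le2C_i+3$.

Put $D_k=Y_k-V_{t_k}(x,z)$ and $\zeta_k=\mathbb E_kD_{k+1}-D_k$. By (1), $\mathbb E\sum_k|\zeta_k|\le2C_i+6$. Moreover,

$$\mathbf 1[X_{i,t_k}=x]\;\mathbb E_k|D_{k+1}|\le\mathbb E_k|D_{k+1}|-|D_k|+|\zeta_k|.$$

Indeed, $D_k=0$ when $X_{i,t_k}=x$, and the right side is always nonnegative by Jensen's inequality. Summing over $k$ and using $|D_h|\le1$ gives

$$\mathbb E\sum_k\mathbf 1[X_{i,t_k}=x]\,\big|V_{t_{k+1}}(X_{i,t_{k+1}},z)-V_{t_{k+1}}(x,z)\big|\le2C_i+7.$$

Bound the maximum over $z$ in Definition 4 by the sum. Then add over the $N$ pairs $(x,z)$ and over the agents. □

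**Theorem 1.** *If waiting is cheap, the timetable mechanism is ε-ideal from every initial state. It synchronizes at most*

$$\big(144\,mN^2/\varepsilon\big)^{6M}$$

*times, at times that do not depend on the initial state or on the run. For rational data, it is computed in time polynomial in $T$, the size of the joint MDP and the bit length of ε.*

*Proof.* Every iteration of step 2 with $a>0$ has $\omega(a-1,b)>\delta$, and these intervals do not overlap. The chosen scales therefore sum to at most $4N+1\le5N$. Each is at least $\delta_M$, so the number of epochs is at most

$$10N/\delta_M=10N(4m^2n)^M\beta^{-6M}\le(2N/\beta)^{6M},$$

where we used $m,n\le N$. This is the stated bound.

Let $\mathcal L=V_0(s^0)-v(\pi)$. Since $v(\pi)\le1-C$ and $V_0\ge-1$, we have $C\le2+\mathcal L$. By telescoping, $\mathcal L$ is the sum of the expected losses of the epochs. Short epochs lose nothing. Lemmas 4 and 5 give

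$$\mathcal L\le2\beta N(7m+4+2\mathcal L)+10mN\beta\le28mN\beta+4\beta N\mathcal L\le\frac\varepsilon2+\frac{\mathcal L}2.$$

Hence $\mathcal L\le\varepsilon$.

The algorithm solves one joint MDP, computes the distances, and solves $m$ local MDPs for each of at most $TN$ pairs of an epoch and a state. All numbers involved, including the $\delta_r$, have polynomial bit length. □

**Corollary 1.** *If waiting is cheap and each synchronization costs $c>0$, some mechanism with a fixed timetable has net value at least*

$$V_0(s^0)-288\,mN^2c^{1/(6M+1)}.$$

*Proof.* Put $\varepsilon=144mN^2c^{1/(6M+1)}$. If $\varepsilon\le1$, Theorem 1 applies and communication costs at most $c^{1/(6M+1)}\le\varepsilon$. If $\varepsilon>1$, waiting silently throughout loses at most $2\le2\varepsilon$. □

In comparison, communicating at every step costs about $cT$.

### 3.3 Meeting Under Uncertainty Example

In the Meeting under Uncertainty scenario, the objective is the time to meet rather than a terminal reward. The theorem covers this objective for arbitrary local dynamics. Let $\mathcal G\subseteq S$ be a set of goal states, and let τ be the first time the team is in $\mathcal G$, capped at $T$.

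**Corollary 2.** *Suppose every agent can stay in place, and the objective is to minimize $\mathbb E\tau$. A fixed timetable of $(N/\varepsilon)^{O(M)}$ synchronizations achieves $\mathbb E\tau$ within $\varepsilon T$ of the Ideal optimum.*

*Proof.* Let $J=\lceil2/\varepsilon\rceil$. If $T<J$, synchronize at every step. Otherwise put $t_j=\lfloor jT/J\rfloor$ and $Q=\frac1J\sum_{j=1}^J\mathbf 1[X_{t_j}\in\mathcal G]$. Every run has $Q\le1-\tau/T+1/J$. An Ideal team that stays in place after meeting has $Q\ge1-\tau/T$. It therefore suffices to maximize $\mathbb EQ$ within $\varepsilon/2$.

Apply Theorem 1 on each segment $[t_{j-1},t_j]$, with zero action costs and accuracy $\varepsilon/(2J)$. As terminal reward use $\frac1J\mathbf 1_{\mathcal G}$ plus the Ideal value of the later terms of $Q$. This lies in $[0,1]$, and the $J$ losses add. □

## 4. Lower Bounds on Direct Communication

We now show that both the linear exponent in Theorem 1 and its assumption on waiting are needed. The examples have two agents and stationary transitions, and the reward is paid for ending in the same goal state. The bounds hold for all protocols, even if a synchronization reveals the agents' entire histories.

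### 4.1 The Ladder Scenario

The agents climb a ladder while carrying tokens, and they are paid if their tokens agree at the top. At each level a token is combined with two random numbers, one drawn by each agent. Equal tokens can be kept equal, while unequal tokens rarely become equal. The combining step is the standard polynomial fingerprint (Kushilevitz & Nisan, 1997).

**Definition 6 (Ladder).** The parameters are a height $L\ge2$, a finite field $\mathbb F$ of size $q$, a number $\gamma\in[2/q,1/2)$, probabilities $p,\lambda_1,\dots,\lambda_L\in(0,1]$, a waiting cost $w\ge0$ and a prize $u_L\in(0,1]$. Put

$$\nu=1-2\gamma,\qquad u_\ell=(\nu p^2)^{L-\ell}u_L.$$

A *token* is a triple $z\in\mathbb F^3$, also read as the polynomial $z(\xi)=z_0+z_1\xi+z_2\xi^2$. Each agent has the following states:

- $\mathrm{Start}$, which is the initial state;
- $\mathrm{Ready}(\ell,z)$, for $2\le\ell\le L$;
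- $\mathrm{Open}(\ell,z,r)$ with $r\in\mathbb F$, $\mathrm{Raw}(\ell,z)$ and $\mathrm{Ripe}(\ell,z)$, for $1\le\ell\le L$.

Its actions are:

- *Commit*, at cost $\gamma u_\ell$, leads from $\mathrm{Ready}(\ell,z)$ to $\mathrm{Open}(\ell,z,r)$ with $r$ uniform. From Start it acts in the same way with $\ell=1$ and $z=0$.
- *Guess* $g\in\mathbb F$ leads from $\mathrm{Open}(\ell,z,r)$ to $\mathrm{Raw}(\ell,z')$. Here $z'=(r,g,z(r+g))$ for agent 1 and $z'=(g,r,z(r+g))$ for agent 2.
- *Ripen* leads from $\mathrm{Raw}(\ell,z)$ to $\mathrm{Ripe}(\ell,z)$ with probability $\lambda_\ell$, and otherwise leaves the state unchanged.
- *Climb* leads from $\mathrm{Ripe}(\ell,z)$, $\ell<L$, to $\mathrm{Ready}(\ell+1,z)$ with probability $p$, and otherwise to Start.
- *Reset* leads from any state to Start.
- *Wait* costs $w$ in Ready and Open states.

All other costs are zero. The terminal reward is $u_L$ if both agents are in the same state $\mathrm{Raw}(L,z)$, and zero otherwise.

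Each agent has at most $L(q^4+3q^3)$ states.

**Lemma 6.** *Let $H=6\sum_{\ell=1}^Lp^{-2(L-\ell)}/\lambda_\ell$. Then $V_0(s^0)\ge u_L(\nu^L-H/T)$.*

*Proof.* Consider the following centralized policy, first without a deadline. The agents commit together, and each guesses the other's number. They now hold equal tokens, which we call a *match*. At level $L$ they wait from then on. Below level $L$ they ripen, the first to finish waiting for the other, and then climb together. If both succeed, they repeat the procedure at the next level. Otherwise both return to Start. This policy never pays for waiting.

Trials from Start are independent, and each produces a level-ℓ match with probability $p^{2(\ell-1)}$. By Wald's identity, the expected number of level-ℓ matches up to the first success at level $L$ is $p^{-2(L-\ell)}$. The expected cost is therefore

$$\sum_\ell2\gamma u_\ell\,p^{-2(L-\ell)}=u_L(1-\nu^L).$$

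A level-ℓ match, with the ripening, climb and reset that follow it, takes at most $4+2/\lambda_\ell\le6/\lambda_\ell$ steps in expectation. The expected duration is thus at most $H$. By Markov's inequality the deadline is missed with probability at most $H/T$, and stopping at the deadline does not increase the cost. □

### 4.2 The Value of One Synchronization

An agent that has climbed alone might wait for its partner to catch up. Either of two conditions, imposed for every $\ell<L$, makes this unprofitable:

- **(A)** $\lambda_\ell\,p\,u_{\ell+1}\le\min\{w,\gamma u_{\ell+1}\}$, so that the partner is too slow.
- **(B)** $p\,u_{\ell+1}\le q\gamma u_\ell$, so that reproducing the token is too expensive.

**Lemma 7.** *Every protocol satisfies $v(\pi)\le\mu K(\pi)$, where $\mu=u_1$ under (A) and $\mu=pu_2$ under (B).*

*Proof.* By conditioning on its random bits, we may assume that the protocol is deterministic.

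We attach an *output set* to every Open, Raw and Ripe state. For $\mathrm{Raw}(\ell,z)$ and $\mathrm{Ripe}(\ell,z)$ it is $\{z\}$. For an Open state of level at least 2, it is the set of $q$ tokens that the agent can produce by guessing.

For an Open state of level 1, the set depends on the agent's history. If no further synchronization occurs, the agent sees nothing random until it leaves this state, so its conduct until then is already determined. If it would make a guess before calling, resetting or reaching the deadline, the output set consists of the resulting token. Otherwise it is empty. While the agent remains in this state, the set changes only at a synchronization.

Under (A), call only Ripe states *usable*. Under (B), call all Open, Raw and Ripe states usable. Define a potential Φ on the pair of states, taken in either order, by the following table. It is zero on all other pairs.

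| Row | Pair of states | Φ |
|---|---|---|
| 1 | two level-ℓ states whose output sets meet | $u_\ell$ |
| 2 | $\mathrm{Ready}(\ell,z)$ and $\mathrm{Ready}(\ell,z)$ | $(1-2\gamma)u_\ell$ |
| 3 | $\mathrm{Open}(\ell,z,r)$ and $\mathrm{Ready}(\ell,z)$ | $(1-\gamma)u_\ell$ |
| 4 | $\mathrm{Ready}(\ell+1,z)$ and a usable level-ℓ state whose output set contains $z$ | $p(1-2\gamma)u_{\ell+1}$ |
| 5 | $\mathrm{Open}(\ell+1,z,r)$ and a usable level-ℓ state whose output set contains $z$ | $p(1-\gamma)u_{\ell+1}$ |

Initially $\Phi=0$, and at time $T$ it is at least the reward. A synchronization changes Φ only if some agent is in a level-1 Open state. On such pairs $0\le\Phi\le\mu$, so each synchronization adds at most μ. It remains to show that the actions of a time step raise Φ, in expectation, by at most their cost.

The transitions are independent, so we may carry out the two chosen actions one after the other. We carry out climbs last, and ripening moves just before climbs.

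*Wait and reset.* Waiting leaves Φ unchanged, and a reset makes it zero.

*Guess.* The new token belongs to the old output set. If Φ is positive afterwards, then row 1 applies, or (B) holds and the agent is the lower member of row 4 or 5. In each case the same row applied before.

*Commit at level ℓ with token $z$.* If Φ is positive beforehand, the pair moves from row 2 to row 3, from row 3 to row 1, or from row 4 to row 5. The increase is at most the cost $\gamma u_\ell$.

If Φ is zero beforehand, it can become positive in the following three mutually exclusive ways.

- The partner is in $\mathrm{Open}(\ell,z',r')$ with $\ell\ge2$ and $z'\ne z$. Row 1 requires $z(r+r')=z'(r+r')$, which has probability at most $2/q$.
- The partner is at level ℓ and its output set is a single token. Row 1 requires the new number $r$ to equal a specified coordinate of that token, which has probability $1/q$.
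- Condition (B) is in force and the partner is Ready or Open at level $\ell+1$. Rows 4 and 5 again require one specified value of $r$, and they give at most $pu_{\ell+1}$.

Since $\gamma\ge2/q$, and by (B) in the last case, the expected increase is at most $\gamma u_\ell$.

*Ripen at level ℓ.* Under (B), Φ does not change. Under (A), it changes only if the partner is now Ready or Open at level $\ell+1$, and the expected increase is at most $\lambda_\ell pu_{\ell+1}$. By our ordering, that partner has either waited or committed in this step. If it waited, it paid $w$. If it committed, it paid $\gamma u_{\ell+1}$, and its move left Φ at zero because a Raw state is not usable. In both cases the payment has not been used yet, and by (A) it covers the increase.

*Climb from $\mathrm{Ripe}(\ell,z)$.* A failure makes Φ zero. A success has probability $p$ and can lead only to row 2, 3 or 4, or to a pair of potential zero. For those three rows, the pair was previously in row 4, 5 or 1, respectively. The previous potential is exactly $p$ times the new one, where the last case uses $u_\ell=p^2(1-2\gamma)u_{\ell+1}$. So Φ does not increase in expectation.

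Summing over time, the expected reward is at most the expected action cost plus $\mu K(\pi)$. □

### 4.3 Cheap, Free and Expensive Waiting

**Theorem 2.** *Let $n\ge2000$ and $0<\varepsilon\le2^{-n}$. There is a stationary two-agent problem with cheap waiting and at most $n$ local states in which every ε-ideal protocol has $K(\pi)\ge\varepsilon^{-n/3000}$.*

*Proof.* Let $L=\lfloor n/1000\rfloor$, $q=5$ and $\gamma=2/5$. Then $\nu=1/5$, and there are at most $1000L$ local states. For an integer $k\ge3$, put

$$p=\frac1k,\quad\lambda_\ell=p^{2(\ell-1)},\quad G=k^{2(L-1)},\quad A=12L\,5^L,\quad T=AG,\quad w=\frac1{2T},\quad u_L=\frac p{2A}.$$

Waiting is cheap because $2Tw=1$. Condition (A) holds because $p\le\gamma$ and

$$\lambda_\ell\,p\,u_{\ell+1}\le u_Lp^{2L-3}=\frac{u_L}{pG}=w.$$

Here $H=6LG$. With $B=96L\,25^L$, Lemma 6 gives

$$V_0(s^0)\ge\frac{u_L}{2\cdot5^L}=\frac2{Bk}.\tag{4}$$

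Take $k=\lfloor1/(B\varepsilon)\rfloor$. Since $40B\le2^{500L}\le\varepsilon^{-1/2}$, we have $k\ge20\varepsilon^{-1/2}$. By (4), an ε-ideal protocol has value at least $u_L/(4\cdot5^L)$. As $u_1=u_L/(5^{L-1}G)$, Lemma 7 gives

$$K(\pi)\ge G/20\ge\varepsilon^{-(L-1)}\ge\varepsilon^{-n/3000}.\qquad\square$$

In the same range of $n$ and ε, Theorem 1 uses at most $(288n^4/\varepsilon)^{12n}\le\varepsilon^{-24n}$ synchronizations. The worst case is therefore $(1/\varepsilon)^{\Theta(n)}$.

The construction also matches Corollary 1. For small $c$, take $k=\lceil c^{-1/(2L-1)}\rceil$. Then $u_1\le c$, so no protocol has positive net value, while (4) gives $V_0(s^0)\ge c^{1/(2L-1)}/B$. For each fixed $n\ge2000$, the worst-case loss caused by a communication cost $c$ is thus $c^{\Theta(1/n)}$ as $c\to0$.

Superpolynomial dependence on $n$ persists when the accuracy is constant and waiting costs nothing.

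**Theorem 3.** *For every $L\ge2$ there is a stationary two-agent problem with free waiting, $O(L^5)$ local states and horizon $T=8\cdot4^L$ in which every $\frac18$-ideal protocol has $K(\pi)\ge T/512$.*

*Proof.* Take $p=1/2$, all $\lambda_\ell=1$, $w=0$, $u_L=1$ and $\gamma=1/(4L)$. Let $q$ be a power of two with $16L\le q<32L$. Condition (B) reads $q\gamma\nu p\ge1$, and it holds because $q\gamma\ge4$ and $\nu\ge3/4$. We have $\nu^L\ge1/2$ and $H\le2\cdot4^L$, so $V_0(s^0)\ge1/4$. Finally, $\mu=pu_2\le8\cdot4^{-L}=64/T$. By Lemma 7, a value of $1/8$ requires $K(\pi)\ge T/512$. □

When waiting is not cheap, no horizon-independent bound exists.

**Theorem 4.** *For every $\eta\in(0,1)$ there is an $n$ with the following property. For all large $T$, some stationary two-agent problem with at most $n$ local states has $V_0(s^0)\ge1-\eta$, while every protocol satisfies*

$$v(\pi)\le\frac{96\,K(\pi)}{\eta T}.$$

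*In this problem waiting costs $O((\eta T)^{-1/2})$ per step. The same conclusion holds if the costly wait actions are removed.*

*Proof.* Take $L=2$, a prime $q\ge16/\eta$, $\gamma=2/q$ and $\lambda_1=\lambda_2=u_2=1$. Put $k=\lfloor\sqrt{\eta T/24}\rfloor$ and $p=w=1/k$. For large $T$ we have $p\le\gamma$, so (A) holds. Since $\nu^2\ge1-\eta/2$ and $H\le12k^2\le\eta T/2$, Lemma 6 gives $V_0(s^0)\ge1-\eta$. Lemma 7 applies with $\mu=u_1\le k^{-2}\le96/(\eta T)$. Removing the costly wait actions only removes protocols, and the policy of Lemma 6 does not use them. □

In this example, $o(T)$ synchronizations recover a vanishing fraction of the Ideal value.

## 5. General Options versus Local Goals

Call a mechanism *scheduled* if the time of each synchronization is fixed at the preceding one, or at time 0 for the first. The locally goal-oriented mechanisms of Goldman and Zilberstein (2008) are scheduled, and so is ours. General options may instead call in response to a local observation.

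With cheap waiting, Corollary 1 bounds the advantage of general options over scheduled local goals by a quantity that tends to zero with $c$, uniformly in the horizon. Here a local goal is a terminal reward on local states, which is more flexible than the single target state used by those authors. Without waiting, the advantage does not vanish.

**Theorem 5.** *For every $c>0$ there is a stationary two-agent problem with at most 22 local states and no action costs in which general options exceed the net value of every scheduled mechanism by at least $1/4-3c$.*

*Proof.* Let $T=\max\{8,\lceil1/c\rceil\}$. Agent 1 starts idle. At each step it moves involuntarily to an alarm state with probability $1/T$, and there it must commit. Agent 2 may remain idle or commit. An agent that commits draws a uniform number from $\{1,2,3,4\}$. At the next step it must guess its partner's number, and it then remains in a state recording its number and its guess. The reward is 1 if both guesses are correct.

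With general options, agent 1 calls at the alarm, both agents commit, and they synchronize again before guessing. The net value is at least $1-(1-1/T)^{T-2}-2c\ge1/2-2c$.

Now take a scheduled mechanism and fix its random bits. Whether it synchronizes at time $t$ is determined before agent 1's transition into time $t$. If it does not synchronize, the decision of agent 2 to commit at $t$ is also determined by then. Agent 2 commits at most once. Hence the agents commit at the same time with probability at most $(K(\pi)+1)/T$.

If they commit at different times, the later number is drawn after the earlier agent has chosen its guess. Success in this way has probability at most $1/4$. Since $c\ge1/T$, the net value is at most $1/4+1/T\le1/4+c$. □

## 6. Discussion

Decomposition mechanisms rely on the premise that occasional communication can replace constant communication. For goal-oriented problems with independent transitions, the premise holds when the agents can wait cheaply. A fixed timetable and single-agent planning then approach the Ideal value with an amount of communication that does not grow with the horizon. Adaptive triggers, signaling through silence and shared randomness can improve the worst-case exponent by at most a constant factor. When waiting is expensive, the premise can fail with a constant number of states.

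The bound of Theorem 1 improves on constant communication only when the horizon is very long compared with the number of states. Theorems 2 and 3 show that this limitation belongs to the problem class. A guarantee polynomial in $n$ and $1/\varepsilon$ must use more structure than independence and waiting.

Three questions remain open. For constant ε, the worst case lies between $2^{\Omega(n^{1/5})}$ and $2^{O(n\log n)}$. The matching exponent of Theorem 2 uses a small positive waiting cost, and we have not proved it for free waiting. Finally, our upper bound grows exponentially with the number of agents, and we do not know whether a polynomial bound holds when each agent has a fixed number of states.
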